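# The matrix splitting fixed-point iteration on diagonally dominant vertical nonlinear complementarity problems: divergence and the sharp exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix splitting-based fixed-point iteration (FPI) of Wang and Mu on vertical nonlinear complementarity problems that are strictly diagonally dominant with ratio $\gamma<1$. Dominance does not ensure convergence. The Gauss–Seidel version can fail as soon as $\gamma>1/2$, and the Jacobi version can be destabilized by under-relaxing the auxiliary variable. As $\gamma\to1$, the SOR version needs a parameter of order $\sqrt{1-\gamma}$. With its scalar parameters tuned, its worst-case global convergence factor is $1-\Theta((1-\gamma)^{3/2})$, with constants independent of the dimension.

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$, and let $\phi,\psi$ act componentwise, so that $\phi(x)_i=\phi_i(x_i)$ and $\psi(x)_i=\psi_i(x_i)$. The vertical nonlinear complementarity problem (VNCP) [1] asks for $x\in\mathbb R^n$ with
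$$u(x):=Ax+\phi(x)\ge0,\qquad v(x):=Bx+\psi(x)\ge0,\qquad u(x)^Tv(x)=0.\tag{1}$$
Constant vectors $\phi,\psi$ give the vertical linear complementarity problem, which includes the Bellman equation of a discounted Markov decision process with two actions. Projected splitting methods [2] and modulus-based methods [3, 4] are available for that case.

Wang and Mu [5] take a positive diagonal matrix $\Omega$ and a splitting $A+\Omega B=M-N$, and iterate
$$\begin{cases}x^{k+1}=M^{-1}\big[Nx^k+y^k-\phi(x^k)-\Omega\psi(x^k)\big],\\ y^{k+1}=(1-\tau)y^k+\tau\,|u(x^{k+1})-\Omega v(x^{k+1})|.\end{cases}\tag{2}$$
The relaxed auxiliary variable comes from methods for absolute value equations [6, 7]. For $\tau=1$, (2) reduces to the modulus-based method of Fu et al. described in [5]. The convergence theorems of [5] assume
$$\|M^{-1}\|_2\big(\|N\|_2+\|A-\Omega B\|_2+2L_1+2L_2\|\Omega\|_2\big)<1,\tag{3}$$
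where $L_1,L_2$ are Lipschitz constants of $\phi,\psi$. They give a range of $\tau$ that contains $(0,1]$ and lies in $(0,2)$.

All test matrices in [5] are strictly diagonally dominant. For a linear system, this property alone makes the Jacobi and Gauss–Seidel methods converge, with or without under-relaxation. **Is the same true of (2), and if not, what does it cost to restore convergence?** We have not found this question in the literature. Neither (3) nor the usual comparison-matrix condition answers it; see Example 4.2.

The difficulty is that the inactive one of $u_i,v_i$ enters (2) twice, evaluated at different steps, so its contribution does not cancel. Let $\gamma$ be the dominance ratio, and let $\Omega$ be a scalar multiple of the matrix that balances the diagonals of $A$ and $\Omega B$. We prove the following.

1. With balanced diagonals and $1\le\tau<2$, the exact limits on $\gamma$ are $(2-\tau)/\tau$ for the Jacobi version and $(2-\tau)/2$ for the Gauss–Seidel version. The Jacobi version converges on all dominant problems only for $\tau=1$.
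2. The SOR version converges globally when its parameter is a small multiple of $\sqrt{1-\gamma}$. This order cannot be increased.
3. For $1-\gamma\le1/625$, the worst-case convergence factor of the optimally tuned SOR version lies between $1-20(1-\gamma)^{3/2}$ and $1-(1-\gamma)^{3/2}/20$. The same exponent holds for damped Jacobi with any fixed $\tau\ne1$. By contrast, Jacobi with $\tau=1$ has factor at most $\gamma$.

Our upper bound uses the double-sum technique of Baillon and Bruck [8], developed in [9] and extended to inexact iterations in [10]. We solve the resulting recursion in closed form for strict contractions and apply it to errors generated by the iteration itself. Our lower bounds use circulant matrices, in the spirit of the spectral obstructions to accelerated value iteration in [11, 12].

Section 2 contains the tools and the scaled form of the method. Section 3 contains the convergence analysis, Section 4 gives examples, and Section 5 concludes.

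## 2 The fixed-point iteration method for diagonally dominant problems

Throughout, $\|\cdot\|$ is the maximum norm, $0<\gamma<1$, and
$$\varepsilon=1-\gamma.$$
The strictly lower and strictly upper triangular parts of a matrix $X$ are $X_L$ and $X_U$. We begin with two lemmas that do not depend on (2).

**Lemma 2.1.** *Let $T:\mathbb R^n\to\mathbb R^n$ be $\gamma$-Lipschitz with fixed point $x^*$. Let $0<\alpha<1$ and $0<\beta<\varepsilon$, and put*
$$\rho=1-\alpha\beta,\qquad \delta=\alpha\Big(\beta^2+\frac{4(\varepsilon-\beta)}{1-\alpha}\Big)^{1/2}.$$
*Suppose that $x^{k+1}=(1-\alpha)x^k+\alpha(Tx^k+e^k)$, that $\|x^0-Tx^0\|\le E$, and that $\|e^k\|\le E\rho^k$ for $0\le k\le m$. Then, with $K=E/(\varepsilon-\beta)$,*
$$\|x^k-x^*\|\le K\rho^k,\qquad \|x^{k+1}-x^k\|\le\delta K\rho^k\qquad(0\le k\le m).$$

**Proof.** We have $\|x^0-x^*\|\le E/\varepsilon\le K$ and $(1-\alpha\varepsilon)K+\alpha E=\rho K$. The first bound follows by induction.

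For the second, put $b=1-\alpha$ and $\mu=\alpha^2(\varepsilon-\beta)/b$. The roots of $(r-1)(r-\rho)=\mu r$ satisfy $0<r_-<\rho<1<r_+$ and
$$r_-r_+=\rho,\qquad (r_--b)(r_+-b)=(b-1)(b-\rho)-\mu b=\alpha^2\gamma.$$
In particular, $r_->b$.

For $k<0$, set $x^k=x^0$ and $e^k=x^0-Tx^0$. The recursion and the bound on $e^k$ then hold for all integers $k\le m$. We claim that
$$\|x^k-x^l\|\le K\big(\rho^k+\rho^l-2r_-^kr_+^l\big)\qquad(l\le k\le m+1).\tag{4}$$
The right side is nonnegative, because $r_-^kr_+^l=\rho^kr_+^{l-k}\le\rho^k\le\rho^l$. So (4) holds if $k\le0$ or $l=k$, and we proceed by induction on $k$.

Write $\hat x^j=Tx^j+e^j$. For $l<k$, the recursion gives
$$x^l=\sum_{i<l}\alpha b^{l-1-i}\hat x^i,\qquad x^k-x^l=\sum_{l\le j<k}\alpha b^{k-1-j}(\hat x^j-x^l).$$
Hence
$$x^k-x^l=\sum_{i<l\le j<k}\pi_{ji}(\hat x^j-\hat x^i),\qquad \pi_{ji}=\alpha^2b^{k-1-j}b^{l-1-i}.$$
The induction hypothesis and $E=(\varepsilon-\beta)K$ give
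$$\|\hat x^j-\hat x^i\|\le K\big[(1-\beta)(\rho^j+\rho^i)-2\gamma r_-^jr_+^i\big].$$
If $X,Y>b$ and $XY=\rho$, summing two geometric series yields
$$\sum_{i<l\le j<k}\pi_{ji}X^jY^i=\frac{\alpha^2}{(X-b)(Y-b)}\big(X^kY^l-b^{k-l}\rho^l\big).$$
The prefactor is $1/(1-\beta)$ for $(X,Y)=(\rho,1)$ and $(1,\rho)$, and it is $1/\gamma$ for $(r_-,r_+)$. The three terms in $b^{k-l}\rho^l$ therefore cancel, and (4) follows.

For consecutive indices, (4) reads $\|x^{k+1}-x^k\|\le K\rho^k(1+\rho-2r_-)$. Finally,
$$(1+\rho-2r_-)^2=(1-\rho)^2+4\mu r_-\le\delta^2.\qquad∎$$

**Lemma 2.2.** *Let $d,p,p',q\in\mathbb C$ satisfy*
$$p'\ne0,\qquad\gamma(|p|+|q|)>|d|.\tag{5}$$
*Then there are nonnegative matrices $P,Q$, with zero diagonals, row sums at most $\gamma$ and $Q_U=0$, such that $dI-pP_L-p'P_U-qQ_L$ is singular.*

**Proof.** If $d=0$, take $P=Q=0$. Otherwise choose $m\ge3$ such that $\gamma'=\gamma\cos(\pi/m)$ satisfies
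$$K:=\gamma'(|p|+|q|)/|d|>1.$$
Let $C$ be the cyclic shift of order $m$, and let $w\ne0$ satisfy $Cw=e^{2\pi\mathrm i/m}w$. The disc $|\zeta|\le\gamma'$ lies in the convex hull of the points $\gamma e^{2\pi\mathrm ij/m}$. So for each such $\zeta$, some convex combination $Z(\zeta)$ of the matrices $\gamma C^j$ satisfies $Z(\zeta)w=\zeta w$.

Choose $\zeta_1,\zeta_2$ of modulus $\gamma'$ with $p\zeta_1+q\zeta_2=Kd$. Choose $\ell\ge2$ so large that $\zeta_0=d/(p'K^{\ell-1})$ has modulus at most $\gamma'$. Define $\ell\times\ell$ block matrices whose only nonzero blocks are
$$P_{j,j-1}=Z(\zeta_1),\quad Q_{j,j-1}=Z(\zeta_2)\quad(2\le j\le\ell),\qquad P_{1,\ell}=Z(\zeta_0).$$
Then $(w,Kw,\dots,K^{\ell-1}w)$ is a null vector. ∎

We now specify the problems and the methods. The class $\mathcal D(\gamma)$ consists of all problems (1), of any order, with $a_{ii},b_{ii}>0$ and
$$\sum_{j\ne i}|a_{ij}|+\operatorname{Lip}\phi_i\le\gamma a_{ii},\qquad \sum_{j\ne i}|b_{ij}|+\operatorname{Lip}\psi_i\le\gamma b_{ii}\qquad\text{for all }i.$$
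Let $D_A,D_B$ be the diagonal parts of $A,B$, and put
$$P=I-D_A^{-1}A,\quad Q=I-D_B^{-1}B,\quad f(x)=Px-D_A^{-1}\phi(x),\quad g(x)=Qx-D_B^{-1}\psi(x).$$
Then (1) says that $x=Tx:=\max\{f(x),g(x)\}$. The maps $f,g,T$ are $\gamma$-Lipschitz, so there is exactly one solution $x^*$.

We take
$$\Omega=\omega D_AD_B^{-1},\qquad\omega>0,\qquad\lambda=\frac1{1+\omega}.$$
For matrices with constant diagonals, as in the experiments of [5], this covers every scalar $\Omega$. Write $A+\Omega B=D-L-U$ with $D$ diagonal and $L,U$ strictly lower and upper triangular. Let
$$M=\alpha^{-1}D-\theta L,\qquad\theta\in\{0,1\},\qquad0<\alpha<2,\qquad 0<\tau<2.$$

- For $\theta=1$ we obtain FPI-SOR, which is FPI-GS when $\alpha=1$.
- For $\theta=0$ we obtain the damped Jacobi version FPI-JOR, which is FPI-J when $\alpha=1$.

Multiply (2) by $D^{-1}$ and rename $D^{-1}y$ as $y$. The method becomes
$$\begin{cases}(\alpha^{-1}I-\theta\bar L)(x^{k+1}-x^k)=y^k-x^k+s(x^k),\\ y^{k+1}=(1-\tau)y^k+\tau|h(x^{k+1})|,\end{cases}\tag{6}$$
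where
$$\bar L=\lambda P_L+(1-\lambda)Q_L,\quad s=\lambda f+(1-\lambda)g,\quad h(x)=\lambda(x-f(x))-(1-\lambda)(x-g(x)).$$
Its fixed point is $(x^*,y^*)$ with $y^*=|h(x^*)|$. For $\omega=1$ we have $h=(g-f)/2$ and $T=s+|h|$.

The *convergence factor* $\varrho$ is the infimum of all $\rho>0$ for which there is a constant $c$ such that
$$\|(x^k-x^*,y^k-y^*)\|\le c\rho^k\|(x^0-x^*,y^0-y^*)\|$$
for all $k$ and all initial vectors.

Interchanging $(A,\phi)$ with $(B,\psi)$ has the same effect on (6) as replacing $\lambda$ by $1-\lambda$. We call the result the *mirror* problem.

Our lower bounds use *Bellman problems*. These are the members of $\mathcal D(\gamma)$ with $A=I-P$, $B=I-Q$, nonnegative $P,Q$ with zero diagonals, and constant $\phi,\psi$. For such a problem put $G=\lambda A+(1-\lambda)B$. For $z\in\mathbb C$ and $t=z-1$, define
$$\Pi(z)=t(t+\tau)(I-\alpha\theta\bar L)+\alpha(1-\tau)tG+2\lambda\alpha\tau zA.$$
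The polynomial $\det\Pi$ is monic of degree $2n$. With $c_0=(1-\tau)t$ and $c_1=tz$, expansion gives
$$\Pi(z)=dI-pP_L-p'P_U-qQ_L-q'Q_U,$$
where
$$\begin{gathered}d=t(t+\tau)+\alpha(c_0+2\lambda\tau z),\qquad p=\alpha\lambda(c_\theta+2\tau z),\qquad p'=\alpha\lambda(c_0+2\tau z),\\ q=\alpha(1-\lambda)c_\theta,\qquad q'=\alpha(1-\lambda)c_0.\end{gathered}\tag{7}$$
The coefficient $p'$ vanishes only at $z=(1-\tau)/(1+\tau)$, which lies inside the unit circle.

**Lemma 2.3.** *Consider a Bellman problem with $\phi\equiv0$ and $\psi\equiv(1,\dots,1)^T$, and let $\det\Pi(z)=0$. Then $\varrho\ge|z|$. If $|z|=1$, there are initial vectors for which $x^k\not\to x^*$. If $|z|>1$, the fixed point is unstable in the sense of Lyapunov.*

**Proof.** Here $x^*=0$, and $h<0$ in a neighbourhood of $0$. While the iterates stay in this neighbourhood, $\xi^k=x^k$ and $\eta^k=y^k-y^*$ satisfy
$$(\alpha^{-1}I-\theta\bar L)(\xi^{k+1}-\xi^k)=\eta^k-G\xi^k,\qquad \eta^{k+1}=(1-\tau)\eta^k+\tau(G-2\lambda A)\xi^{k+1}.$$
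Take $\xi\neq0$ with $\Pi(z)\xi=0$, and put $\eta=t(\alpha^{-1}I-\theta\bar L)\xi+G\xi$. For every $c\in\mathbb C$, the sequence $\operatorname{Re}\big(cz^k(\xi,\eta)\big)$ solves this recursion.

For small $|c|$, it is an error sequence of (6) over any prescribed number of steps, and for all steps if $|z|\le1$. At each $k$, one of the two sequences obtained from $c$ and $\mathrm ic$ has $\|\xi^k\|\ge|c||z|^k\|\xi\|/2$. All three assertions follow. ∎

## 3 Convergence analysis

We first treat $\alpha=1$. Let $\gamma_J(\tau)$ be the supremum of those $\gamma$ for which FPI-J with $\omega=1$ converges to the solution from all initial vectors on every problem in $\mathcal D(\gamma)$. Define $\gamma_{GS}(\tau)$ in the same way for FPI-GS.

**Theorem 3.1.**

*(i) If $1\le\tau<2$, then*
$$\gamma_J(\tau)=\frac{2-\tau}{\tau},\qquad\gamma_{GS}(\tau)=\frac{2-\tau}2.$$

*(ii) If $0<\tau<1$, then*
$$\frac1{2-\tau}\le\gamma_J(\tau)\le\sqrt{\frac{3-\tau}{4-2\tau}}<1,\qquad\frac12\le\gamma_{GS}(\tau)\le\frac{2-\tau}2.$$

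*(iii) If $\gamma>\sqrt3/2$, there is one Bellman problem in $\mathcal D(\gamma)$ whose solution is an unstable fixed point of FPI-GS for all $\omega>0$ and all $\tau\in(0,2)$.*

**Proof.** *Lower bounds in (i) and (ii).* Put $\kappa=|1-\tau|$ and
$$\xi^k=x^k-x^*,\qquad S^k=s(x^k)-s(x^*),\qquad H^k=|h(x^k)|-|h(x^*)|.$$
With $w=y^0-y^*-\tau H^0$, (6) gives
$$\xi^{k+1}=\theta\bar L(\xi^{k+1}-\xi^k)+S^k+\tau\sum_{j=0}^k(1-\tau)^{k-j}H^j+(1-\tau)^kw.$$
The identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$ for real $a,b$ shows that $|S_i^k|+|H_i^k|\le\gamma\|\xi^k\|$. If $\ell_i$ is the $i$th absolute row sum of $\bar L$, we also have
$$|(\bar L\xi^{k+1}+S^k-\bar L\xi^k)_i|\le\ell_i\|\xi^{k+1}\|+(\gamma-\ell_i)\|\xi^k\|.$$
Fix $\rho\in(\kappa,1)$ and let $K_m=\max_{k\le m}\rho^{-k}\|\xi^k\|$. For $k<m$ we obtain $\|\xi^{k+1}\|\le\rho^k(\|w\|+\Lambda_\theta(\rho)K_m)$, where
$$\Lambda_0(\rho)=\gamma\Big(\max\{1,\tau\}+\frac{\tau\kappa}{\rho-\kappa}\Big),\qquad\Lambda_1(\rho)=\gamma\Big(1+\frac{\tau\rho}{\rho-\kappa}\Big).$$
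If $\Lambda_\theta(1)<1$, choose $\rho$ with $\Lambda_\theta(\rho)<\rho$. Then $K_m$ is bounded independently of $m$, and the method converges. Solving $\Lambda_\theta(1)<1$ for $\gamma$ gives the four lower bounds.

*Upper bounds for FPI-J.* In (7) take $\theta=0$, $\alpha=1$, $\lambda=1/2$ and $|z|=1$. Then $d=z(t+\tau)$ and
$$\frac{|p|+|q|}{|d|}=|1-\zeta|+|\zeta|,\qquad\zeta=\frac{(1-\tau)t}{2(t+\tau)}.$$
At $z=-1$ we have $\zeta=R:=(1-\tau)/(2-\tau)$. For $\tau\ge1$ the ratio there is $\tau/(2-\tau)$.

For $\tau<1$, the point $\zeta$ runs over the circle with diameter $[0,R]$, on which $\operatorname{Re}\zeta=|\zeta|^2/R$. At a point with $|\zeta|=R/\sqrt{4-2R}$, the ratio equals
$$(1-R/2)^{-1/2}=\sqrt{\frac{4-2\tau}{3-\tau}}.$$
In both cases, Lemmas 2.2 and 2.3 give a nonconvergent orbit whenever $\gamma$ exceeds the reciprocal of the ratio.

*Upper bound for FPI-GS.* Let $S$ be the lower shift of order $m$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Take $P=cS^T\otimes J$ and $Q=cS\otimes I_2$. By (7),
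$$\Pi(-1)=(2-\tau)I+P-Q.$$
On vectors $w\otimes(1,-1)^T$ this acts as $(2-\tau)I-c(S+S^T)$, which is singular for
$$c=\frac{2-\tau}{2\cos(\pi/(m+1))}.$$
If $\gamma>(2-\tau)/2$, then $c\le\gamma$ for large $m$, and Lemma 2.3 applies.

*Part (iii).* In (7) take $\theta=\alpha=1$, substitute $z=1+2\lambda\tau w$, and divide by $2\lambda\tau$. The coefficients become
$$d=z(1+w),\qquad p=z(1+\lambda w),\qquad q=z(1-\lambda)w,\qquad p'=1+\lambda(1+\tau)w.$$
These expressions are defined on the closed rectangle $(\lambda,\tau)\in[0,\frac12]\times[0,2]$. There the triangle inequality gives
$$|1+\lambda w|+(1-\lambda)|w|\ge|1+w/2|+|w|/2.$$
At $w=\mathrm i/\sqrt2$ the right side is $\sqrt2$, while $|1+w|=\sqrt{3/2}$. Since $\gamma>\sqrt3/2$, condition (5) holds throughout the rectangle at some nearby $w_0$ with $\operatorname{Re}w_0>0$.

For each point of the rectangle, Lemma 2.2 supplies a pair $P,Q$ for which $\det(dI-pP_L-p'P_U-qQ_L)$ vanishes at $w_0$. As a polynomial in $w$ this determinant is not identically zero, since its value at $0$ is $\det(I-P)$. By Hurwitz's theorem it has a root with positive real part for all nearby $(\lambda,\tau)$.

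By compactness, finitely many pairs serve the whole rectangle. When $\lambda\tau>0$, such a root gives $|z|>1$. The direct sum of the corresponding problems of Lemma 2.3 and their mirrors has the required property. ∎

**Remark 3.1.** For an ordinary complementarity problem, $v(x)=x$ and $g\equiv0$. With $\omega=1$, the maps $s$ and $h$ are then $\gamma/2$-Lipschitz. The first part of the proof gives convergence of both methods for all $\gamma<1$ and $\tau\le1$. Thus the failures for $\tau\le1$ are caused by the vertical structure.

We next show how much damping restores convergence. Put
$$\sigma=\begin{cases}1&\text{for FPI-SOR},\\|1-\tau|&\text{for FPI-JOR},\end{cases}\qquad\nu=\frac{\sigma}{\min\{\tau,2-\tau\}}.$$

**Theorem 3.2.** *Consider any problem in $\mathcal D(\gamma)$, with $\omega=1$ and $0<\alpha<1$.*

*(i) If $2\gamma\nu\alpha<\sqrt{(1-\alpha)\varepsilon}$, then $\varrho<1$.*

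*(ii) If $\alpha\le1/2$ and $\nu\alpha\le\sqrt\varepsilon/10$, then $\varrho\le1-\alpha\varepsilon/2$. Moreover, for all initial vectors,*
$$\|x^k-x^*\|\le\frac{12E_0}{\varepsilon}\Big(1-\frac{\alpha\varepsilon}2\Big)^k,\qquad E_0=\max\big\{\|x^0-Tx^0\|,\ \|y^0-|h(x^0)|\|\big\}.$$

**Proof.** Let $\kappa=|1-\tau|$, so that $\nu=\theta+\kappa/(1-\kappa)$. Put $\Delta^k=x^{k+1}-x^k$ and $w^k=y^k-|h(x^k)|$. Since $T=s+|h|$, (6) reads
$$x^{k+1}=(1-\alpha)x^k+\alpha(Tx^k+e^k),\qquad e^k=\theta\bar L\Delta^k+w^k,$$
$$w^{k+1}=(1-\tau)\big(w^k+|h(x^k)|-|h(x^{k+1})|\big).$$
We have $\|\bar L\|\le\gamma$, and $h$ is $\gamma$-Lipschitz. So both $\|e^k\|$ and $\|w^k\|$ are at most
$$\kappa^kE_0+\gamma\Big(\theta\|\Delta^k\|+\sum_{j<k}\kappa^{k-j}\|\Delta^j\|\Big).\tag{8}$$

Choose $\beta\in(0,\varepsilon)$ with $\rho=1-\alpha\beta>\kappa$. With $\delta$ as in Lemma 2.1, put
$$\Gamma=\gamma\Big(\theta+\frac\kappa{\rho-\kappa}\Big)\frac{\delta}{\varepsilon-\beta}.$$
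Fix $m$, and apply Lemma 2.1 with $E=\max\{E_0,\max_{k\le m}\rho^{-k}\|e^k\|\}$. It shows that (8) is at most $(E_0+\Gamma E)\rho^k$ for $k\le m$. Hence $E\le E_0+\Gamma E$. If $\Gamma<1$, then, since $m$ is arbitrary,
$$\|x^k-x^*\|\le\frac{E_0\rho^k}{(1-\Gamma)(\varepsilon-\beta)},\qquad\|w^k\|\le\frac{E_0\rho^k}{1-\Gamma}\qquad(k\ge0).\tag{9}$$
Also $\|y^k-y^*\|\le\|w^k\|+\gamma\|x^k-x^*\|$, and $E_0$ is at most twice the initial error. Thus $\varrho\le\rho$.

As $\beta\to0$, $\Gamma$ tends to $2\gamma\nu\alpha/\sqrt{(1-\alpha)\varepsilon}$. This proves (i).

For (ii), take $\beta=\varepsilon/2$. We have $\alpha\varepsilon\le1-\kappa$. This is clear if $\kappa\le1/2$, and otherwise it follows from $\alpha\le1/(10\nu)\le(1-\kappa)/5$. Therefore $\rho-\kappa\ge(1-\kappa)/2$. Moreover, $\delta/(\varepsilon-\beta)\le\sqrt{17}\,\alpha/\sqrt\varepsilon$. It follows that
$$\Gamma\le\frac{2\sqrt{17}\,\nu\alpha}{\sqrt\varepsilon}\le\frac{\sqrt{17}}5<\frac56,$$
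and (9) gives the assertion. ∎

**Remark 3.2.** Using only $\|\Delta^k\|\le\alpha(2\|x^k-x^*\|+\|e^k\|)$ in (8) would require $\nu\alpha=O(\varepsilon)$ and give the exponent $2$. Lemma 2.1 gains a factor $\sqrt\varepsilon$.

The next theorem shows that no further gain in order is possible.

**Theorem 3.3.** *Fix $\theta\in\{0,1\}$, and consider the values $\tau\in(0,2)$ for which $\sigma\ge25\sqrt\varepsilon$.*

*(i) If $\alpha\ge5\tau\sqrt\varepsilon/\sigma$, then for each $\omega>0$ some Bellman problem in $\mathcal D(\gamma)$ has an orbit with $x^k\not\to x^*$.*

*(ii) There is one Bellman problem in $\mathcal D(\gamma)$ on which*
$$\varrho>1-\frac{20\,\varepsilon^{3/2}}\sigma$$
*for all $\omega>0$, all $\alpha\in(0,2)$ and all such $\tau$.*

**Proof.** Passing to mirrors, we may assume $\lambda\le1/2$. The estimates below also allow $\alpha=2$ and $\tau=2$. Put $a=1/\alpha$ and $b=1/\tau$, so that $a,b\ge1/2$. Dividing (7) by $2\lambda\alpha\tau z$ gives
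$$\hat d=1+\frac{t\,[a(1+bt)+b-1]}{2\lambda z},\qquad\hat p=1+\frac\zeta2,\qquad\hat q=\frac{1-\lambda}{2\lambda}\,\zeta,\qquad\zeta=\frac{bc_\theta}{z}.$$

*Case 1: $\alpha\ge5\tau\sqrt\varepsilon/\sigma$.* Take $|z|=1$ with $|t|=2\lambda r$, where $0<r\le1$. Then $\operatorname{Re}t=-|t|^2/2$ and $t^2/z=-|t|^2$. We have $\zeta=bt$ if $\theta=1$, and $\zeta=(1-b)\bar t$ if $\theta=0$. In both cases $|\zeta|=2\lambda\sigma br$ and $|\operatorname{Re}\zeta|\le\sigma br^2/2$. Hence
$$|\hat p|+|\hat q|\ge1+\frac{\sigma br}2-\frac{\sigma br^2}4.$$

Put $W_0=a+b-1\ge0$ and $W_1=(a-1)(b-1)$. Then $a(1+bt)+b-1=W_0z+W_1t$, so
$$\hat d=1+\frac{W_0t-W_1|t|^2}{2\lambda}.$$
For $c\ge0$ we have $|1+ct|^2=1+(c^2-c)|t|^2\le1+c^2|t|^2$. Therefore
$$|\hat d|\le1+\Big(\frac{W_0^2}2+|W_1|\Big)r^2.$$
Let $Y=a+b\ge1$. Since $W_0\le Y$, $|W_1|\le ab\le Y^2/4$ and $\sigma b\le Y^2$, we obtain
$$\gamma(|\hat p|+|\hat q|)-|\hat d|\ge-\varepsilon+\frac{\gamma\sigma b}2r-Y^2r^2.$$
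At $r=\gamma\sigma b/(4Y^2)\le1/4$, the right side equals
$$\Big(\frac{\gamma\sigma}{4}\cdot\frac{\alpha}{\alpha+\tau}\Big)^2-\varepsilon.$$
The hypotheses give $\alpha/(\alpha+\tau)\ge\frac{25}6\sqrt\varepsilon/\sigma$ and $\gamma\ge624/625$, so this number is positive. Thus (5) holds at a point of the unit circle. Lemma 2.2 makes this point a root of $\det\Pi$, and Lemma 2.3 proves (i).

*Case 2: $\alpha<5\tau\sqrt\varepsilon/\sigma$.* Now $\alpha<2/5$. Take $z=1-r$ with $0\le r\le2\alpha\varepsilon$. Since $\lambda\le1/2$, we have $|\hat p|+|\hat q|\ge1$. Also $\hat d=1-\chi(r)$, where
$$\chi(r)=\frac{r\,[a-1+b(1-ar)]}{2\lambda(1-r)}\ge r(a-1).$$
Here $\chi(0)=0$ and $\chi(2\alpha\varepsilon)\ge2\varepsilon(1-\alpha)>\varepsilon$. So $\varepsilon<\chi<1$ on some open subinterval of $(0,2\alpha\varepsilon)$, and there $|\hat d|<\gamma$. Choose a point of this subinterval at which $p'\ne0$. Lemma 2.2 gives a pair $P,Q$ for which $\det\Pi$ has a root
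$$z>1-2\alpha\varepsilon>1-20\varepsilon^{3/2}/\sigma.$$

*One problem for all parameters.* Consider the compact set of all $(\lambda,\alpha,\tau)\in[0,\frac12]\times[0,2]^2$ with $\sigma\ge25\sqrt\varepsilon$. At each of its points, some pair $P,Q$ gives a root of $\det\Pi$ of modulus greater than $1-20\varepsilon^{3/2}/\sigma$. For $\lambda\alpha\tau>0$ this was just shown, and for $\lambda\alpha\tau=0$ it holds because $\Pi(1)=0$.

The roots of a monic polynomial depend continuously on its coefficients, so each pair serves a neighbourhood. Finitely many pairs therefore serve the whole set. The direct sum of the corresponding problems of Lemma 2.3 and their mirrors proves (ii). ∎

**Remark 3.3.** A general diagonal $\Omega$ does not help if it is chosen without reference to the off-diagonal entries. For unit diagonals, such an $\Omega$ replaces $\lambda$ in row $i$ by $\lambda_i=1/(1+\omega_{ii})$. Let $n_0$ be the order of the problem in (ii). By continuity and compactness, its root bound persists whenever all its $\lambda_i$ lie in an interval of some fixed length $\delta_0>0$.

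Any $\Omega$ of order at least $n_0\lceil1/\delta_0\rceil$ has $n_0$ such rows. Place the problem on these rows, in the same order, and use identity rows elsewhere. The resulting problem satisfies the bound in (ii).

Combining the two theorems gives the optimal factor and the number of steps. For fixed $\theta$ and $\tau$, let
$$\varrho_{\rm opt}=\sup_{\mathcal D(\gamma)}\ \inf_{\omega>0,\ 0<\alpha<2}\ \varrho.$$
Thus the parameters may be tuned to each problem.

**Theorem 3.4.** *If $\sigma\ge25\sqrt{1-\gamma}$, then*
$$\frac{(1-\gamma)^{3/2}}{20\,\nu}\le1-\varrho_{\rm opt}\le\frac{20\,(1-\gamma)^{3/2}}{\sigma}.$$
*With $\omega=1$ and $\alpha=\sqrt\varepsilon/(10\nu)$, every problem in $\mathcal D(\gamma)$ satisfies $\|x^k-x^*\|\le\mathrm{tol}$ as soon as*
$$k\ge\frac{20\nu}{\varepsilon^{3/2}}\log\frac{12E_0}{\varepsilon\cdot\mathrm{tol}}.$$
*For FPI-SOR with $\tau$ tuned as well, the worst-case factor lies between $1-20(1-\gamma)^{3/2}$ and $1-(1-\gamma)^{3/2}/20$.*

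**Proof.** Since $\nu\ge\sigma$, the stated $\alpha$ is at most $1/250$. Theorem 3.2(ii) gives the left inequality and the number of steps. Theorem 3.3(ii) gives the right inequality. For the last statement, take $\tau=1$ in Theorem 3.2, and note that the problem in Theorem 3.3(ii) does not depend on $\tau$. ∎

## 4 Numerical examples

The following examples can be checked by hand. No machine experiments are reported.

**Example 4.1** (a cycle of FPI-GS). Let $\Omega=I$, $\tau=1$, $\phi_i\equiv0$, $\psi_i\equiv25$, and
$$A=\begin{bmatrix}5&3&0\\0&5&4\\0&0&5\end{bmatrix},\qquad B=\begin{bmatrix}5&0&0\\-3&5&0\\0&-4&5\end{bmatrix}.$$
This problem lies in $\mathcal D(4/5)$ and has the solution $x^*=0$. In the variables of (2), FPI-GS alternates between
$$x=(3,5,4)^T,\ y=(10,0,5)^T\qquad\text{and}\qquad x=-(3,5,4)^T,\ y=(40,50,45)^T.$$
FPI-J converges with factor at most $4/5$, because $x^{k+1}=Tx^k$ for $k\ge1$.

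**Example 4.2** (under-relaxation destabilizes FPI-J). Let $C$ be the cyclic shift of order $12$. Take
$$\gamma=0.95,\qquad A=I-\gamma C,\qquad B=I-\gamma C^T,\qquad\phi_i\equiv0,\qquad\psi_i\equiv1,\qquad\Omega=I.$$
For $\tau=1$, FPI-J converges with factor at most $0.95$. For $\tau=1/2$, the eigenvalue $e^{\mathrm i\pi/6}$ of $C$ contributes to $\det\Pi$ the factor
$$z^2-\Big(\frac12+\frac{\sqrt3\gamma}2+\frac{\mathrm i\gamma}4\Big)z+\frac{\sqrt3\gamma}4.$$
It has the root $z\approx0.952+0.389\,\mathrm i$, of modulus about $1.029$. So the solution is unstable. By Theorem 3.2(i), damping with $\alpha=0.1$ restores global convergence.

For these matrices, (3) fails for every splitting and every $\Omega=\omega I$. Indeed, (3) would force $\|A-\omega B\|_2$ to be below the smallest singular value of $A+\omega B$. That value is at most $0.05(1+\omega)$, whereas $\|A-\omega B\|_2\ge0.95\max\{1,\omega\}$.

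The usual comparison-matrix condition asks that $\langle M\rangle-|N|-|A-\Omega B|$ be a nonsingular M-matrix, where $\langle M\rangle$ is the comparison matrix of $M$. It also fails for all these choices, because every row sum is at most $(1+\omega)(1-2\gamma)<0$.

Table 1 evaluates Theorem 3.1. It includes $\tau=0.95$ and $\tau=1.05$, which occur in the experiments of [5]. The entries are worst-case limits, so individual problems may converge beyond them.

**Table 1.** Limits on the dominance ratio for $\omega=1$.

| $\tau$ | $\gamma_J(\tau)$ | $\gamma_{GS}(\tau)$ |
|---|---|---|
| $0.5$ | between $2/3$ and $\sqrt{5/6}$ | between $1/2$ and $3/4$ |
| $0.95$ | between $20/21$ and $\sqrt{41/42}$ | between $1/2$ and $21/40$ |
| $1$ | $1$ | $1/2$ |
| $1.05$ | $19/21$ | $19/40$ |
| $1.5$ | $1/3$ | $1/4$ |

## 5 Conclusions

On diagonally dominant VNCPs, either the triangular splitting or the relaxed auxiliary variable can destroy convergence of the FPI method. A damping parameter of order $\sqrt{1-\gamma}$ restores it, and no larger order does. The resulting worst-case cost is $\Theta((1-\gamma)^{-3/2})$ steps per digit, against $O((1-\gamma)^{-1})$ for FPI-J with $\tau=1$.

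We have not determined the exact limits in Theorem 3.1(ii) or the best constants in Theorem 3.4. It also remains open whether a general diagonal $\Omega$, tuned to the off-diagonal entries of each problem, can lower the exponent.
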